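# False Convergence of a Trust-Region Algorithm at Strictly Feasible Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region algorithm of Tong and Zhou for $m\le n$ inequality constraints was analysed under the assumption that all constraint gradients, active or not, are independent. We show that this cannot be weakened to independence of the active gradients, even for convex problems and almost every starting point. With the truncated Gauss–Newton normal step and exact Hessians, the algorithm converges to the centre of a ball constraint from an open set of starting points. This holds for every objective with bounded Hessian that is not stationary at the centre, and no choice of penalty parameters lets the iterates escape. We prove a corresponding result for intersections of balls and, with a large multiple of the identity as model Hessian and a small maximal radius, for general constraints with $m=n$. For generic smooth data and any $m\le n$, one strictly feasible point with dependent gradients suffices for some admissible run to converge to a non-KKT point.

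**Key words:** Inequality constrained optimization; Trust-region method; Least-squares multiplier; False convergence.

## 1. Introduction

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad H(x)\le0, \tag{1.1}$$

where $x\in R^n$, $H=(h_1,\dots,h_m)^T$, $m\le n$, and all functions are at least twice continuously differentiable. Write $A(x)=(\nabla h_1(x),\dots,\nabla h_m(x))$.

Tong and Zhou [12] replace the constraints by $H(x)+s=0$, $s\ge0$. Their algorithm combines the composite steps of [4] and [5], the scaling of [3], and a merit function of Fletcher's type [7]. Theorem 6.2 of [12] states that a KKT residual, one term of which is $\|H(x_k)+s_k\|$, has lower limit zero. Its main hypothesis is that $A(x)$ has rank $m$, with a bounded pseudo-inverse, on a convex set containing all trial points. We call this the *rank assumption*.

The rank assumption cannot hold throughout a nonempty bounded region $\{H<0\}$, since the gradients are dependent at the analytic centre, where $\sum\log(-h_i)$ is largest. One might expect this to be harmless. The Jacobian $(A^T,I)$ of the slack equations always has full rank, and for a ball $A$ is singular at only one point. We ask whether convergence survives when only the active gradients are independent, at least from almost every starting point.

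The closest earlier work concerns line-search methods. Powell [10] showed that Newton iterations can stall where the Jacobian is singular. Wächter and Biegler [13] gave a nonconvex problem on which many interior methods never approach feasibility. These failures are analysed in [2] and [11], and trust-region methods such as [1] are a standard remedy. It is also known that least-squares multipliers become singular when rank is lost; [8] and [6] use modified multipliers. We know of no earlier proof that this singularity attracts an open set of trust-region runs to a strictly feasible, nonstationary point of a convex problem.

We prove three results, all for the normal step (7.1) of [12], which is used in the local analysis and the experiments of that paper.

1. Suppose the constraints are balls with affinely independent centres, $\nabla^2f$ is bounded, and $\nabla f$ at the analytic centre is not parallel to the affine hull of the centres. With exact or zero model Hessians, the algorithm converges to a non-KKT point from an open set. This holds for all parameter values and all admissible tangential steps (Theorem 5.1).
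2. If $m=n$, there is such an open set near every strictly feasible singular point that is simple in the sense of Definition 3.1. Here the data are $C^3$, the model Hessian is a large multiple of the identity, and the maximal radius is small (Theorem 5.2).
3. For generic smooth data and any $m\le n$, a loss of rank at one strictly feasible point implies that some admissible run converges to a non-KKT point (Theorem 5.3 and Corollary 5.1).

The cause is a pole of the merit function. Short steps lead towards it. A step that passes well beyond it increases both the Lagrangian and the infeasibility, so it is rejected whatever the penalty parameter is.

Section 2 recalls the algorithm. Section 3 describes the multiplier near a singular point, and Section 4 estimates the trial steps. The theorems are proved in Section 5. Section 6 gives an explicit example.

Norms are Euclidean. For a matrix of full column rank, $A^+=(A^TA)^{-1}A^T$ and $A^{+T}=(A^+)^T$. The subscript $+$ denotes a value at the trial point.

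## 2. Statement of algorithm

Let $u=(x,s)$ with $s>0$ and $\operatorname{rank}A(x)=m$. Define

$$C(u)=H(x)+s,\qquad \lambda(x)=-A^+\nabla f,\qquad L(u)=f+\lambda^TC,\qquad \Phi(u;\rho)=L+\rho\|C\|^2.$$

For a radius $\Delta$, the quasi-normal step is $(p,0)$, where

$$p=-\alpha A^{+T}C,\qquad \alpha=\min\{1,\ \tau\Delta/\|A^{+T}C\|\}. \tag{2.1}$$

Let the columns of $Z$ be an orthonormal basis of $\ker A^T$. For $z=(z_s,\hat z)\in R^m\times R^{n-m}$ put

$$Xz=-A^{+T}z_s+Z\hat z,\qquad Wz=(Xz,z_s).$$

The trial step is $d=(d_x,d_s)=(p,0)+Wz$. It satisfies $C+A^Td_x+d_s=(1-\alpha)C$.

Let $B$ be the model Hessian and $\bar g=W^T[(\nabla f,0)+B(p,0)]$. Define diagonal matrices $\bar D$ and $E$ as follows. For $i\le m$, $\bar D_{ii}$ is $1$ if $\bar g_i<0$ and $\sqrt{s_i}$ otherwise, and $E_{ii}=\max\{\lambda_i,0\}$. For $i>m$, $\bar D_{ii}=1$ and $E_{ii}=0$. The decrease of the tangential model is

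$$\Psi(z)=-\bar g^Tz-\tfrac12z^T(W^TBW+E\bar D^{-2})z.$$

We call $z$ *admissible* if

$$\|\bar D^{-1}z\|\le\Delta,\qquad z_s\ge-\sigma_ks, \tag{2.2}$$

and $\Psi(z)\ge\beta\Psi^C$. Here $\sigma_k\in(\sigma,1]$, and $\Psi^C$ is the maximum of $\Psi$ over the multiples of $\bar D^2\bar g$ that satisfy (2.2).

The reductions (4.13)–(4.14) of [12] can be written as

$$ared=\Phi(u;\rho)-\Phi(u+d;\rho),\qquad pred=\pi+\rho V,$$

where

$$V=(2\alpha-\alpha^2)\|C\|^2,\qquad \pi=-\nabla f^Td_x-\tfrac12d^TBd+\lambda^TC-(1-\alpha)\lambda_+^TC.$$

**Algorithm 2.1** (Algorithm 5.1 of [12], without its stopping test).

*Step 0.* Choose $u_0$, parameters $\tau,\sigma,\beta,\eta,a_1\in(0,1)$, $\rho_{-1}\ge1$, $\bar\rho>0$, and radii $\Delta_0,\Delta_{min}\in(0,\Delta_{max}]$. Set $k=0$ and $\Delta=\Delta_0$.

*Step 1.* Compute a trial step $d$ at $u_k$ from (2.1) and an admissible $z$.

*Step 2.* If $\pi\ge-\rho_{k-1}V/2$, set $\rho_k=\rho_{k-1}$. Otherwise set $\rho_k=-2\pi/V+\bar\rho$.

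*Step 3.* If $ared<\eta\,pred$ for $\rho=\rho_k$, set $\Delta=a_1\max\{\|p\|,\|\bar D^{-1}z\|\}$ and return to Step 1.

*Step 4.* Set $u_{k+1}=u_k+d$. Choose a new radius in $[\max\{\Delta_{min},\Delta\},\Delta_{max}]$, increase $k$, and return to Step 1.

Step 2 ensures $\rho_k\ge1$ and $pred\ge\rho_kV/2$. If $A$ is singular at a trial point, then $\lambda_+$ is undefined and we count the step as rejected.

## 3. The multiplier near a singular point

### 3.1. A decomposition

Suppose $\operatorname{rank}A(\hat x)=m-1$. Let $\hat w$ span $\ker A(\hat x)$, let $M=\sum_i\hat w_i\nabla^2h_i(\hat x)$, and let $\hat P$ be the orthogonal projector onto $\ker A(\hat x)^T$.

**Definition 3.1.** Such a point $\hat x$ is a *simple singular point* if $H(\hat x)<0$ and $\hat PM\hat P\nabla f(\hat x)\ne0$.

Choose $N\in R^{m\times(m-1)}$ with $(\hat w,N)$ nonsingular. For $m=1$, terms containing $N$ are zero. The matrix $A_N=A(x)N$ has full column rank near $\hat x$. Define

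$$w(x)=\hat w-NA_N^+A\hat w,\qquad a(x)=Aw=(I-A_NA_N^+)A\hat w,\qquad r=\|a\|.$$

Then $a(\hat x)=0$ and $a'(\hat x)=\hat PM$. Where $r>0$, put

$$e=a/r,\qquad \mu=e^T\nabla f/r.$$

**Proposition 3.1.** *Wherever $A_N$ has full column rank, $A$ has rank $m$ if and only if $r>0$. In that case*

$$A^+=we^T/r+NA_N^+,\qquad \lambda=\lambda^0-\mu w,\qquad L=L^0-\mu\chi. \tag{3.1}$$

*The functions $\lambda^0=-NA_N^+\nabla f$, $L^0=f+(\lambda^0)^TC$ and $\chi=w^TC$ are $C^1$, also where $r=0$.*

*Proof.* The matrix $(w,N)$ is nonsingular, $A(w,N)=(a,A_N)$, and $a$ is orthogonal to the columns of $A_N$. This gives the rank statement. For $r>0$ it also gives $A^+=(w,N)(a,A_N)^+$, which is the first formula. The others follow by substitution. □

### 3.2. Assumptions

We treat two cases together. Each specifies a point $\hat u=(\hat x,\hat s)$ with $\hat s>0$ and $\chi(\hat u)>0$, and a set $S$ in which the points $x$ will lie.

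**Case I (balls).**

- $h_i(x)=\frac{\omega_i}2(\|x-b_i\|^2-R_i^2)$, where $\omega_i>0$ and $b_1,\dots,b_m$ are affinely independent. The Hessian of $f$ is bounded on $R^n$.
- $\hat x$ is a strictly feasible point in the convex hull of the $b_i$, and $\nabla f(\hat x)\notin T:=\operatorname{span}\{b_i-b_j\}$.
- $\hat s>-H(\hat x)$ and $S=R^n$.
- $B$ is the exact Hessian $\operatorname{diag}(\nabla^2f+\sum\lambda_i\nabla^2h_i,\,0)$, or $B=0$.

Write $\hat x=\sum\omega_i\hat w_ib_i$ with $\hat w\ge0$ and $\omega^T\hat w=1$. Let $N$ be a basis of $\omega^\perp$. Then $A(x)\hat w=x-\hat x$, $M=I$, and $A_N$ is constant with range $T$. Hence $\hat x$ is a simple singular point, and on all of $R^n$

$$a=\hat P(x-\hat x),\qquad w=\hat w-NA_N^+(x-\hat x),\qquad \omega^Tw=1,\qquad \omega^T\lambda^0=0. \tag{3.2}$$

In particular, $B=\operatorname{diag}(G,0)$ with $G=\theta(\nabla^2f-\mu I)$ and $\theta\in\{0,1\}$.

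**Case II (general constraints).**

- $f$ and $H$ are $C^3$, and $\hat x$ is a simple singular point.
- $B=\nu I$, where $0<1/\nu\le\varepsilon$ and $\nu\Delta_{max}\le\varepsilon$ for a sufficiently small $\varepsilon>0$.

Put $G=\nu I_n$. By Definition 3.1, $\hat PM\hat P$ has a unit eigenvector $v$ with nonzero eigenvalue and $v^T\nabla f(\hat x)>0$. Rescale $\hat w$, possibly changing its sign, so that the eigenvalue is $1$. Take $\hat s=-H(\hat x)+\hat c\hat w$, with $\hat c>0$ so small that $\hat s>0$. Let $S=R^n$ if $m=n$, and let $S$ be the line $\hat x+Rv$ if $m<n$.

**Proposition 3.2.** *In Case II, on $S$ near $\hat x$, we have $a=\varphi\tilde v$, where $\varphi$ and the unit vector $\tilde v$ are $C^1$ and*

$$\varphi(\hat x)=0,\qquad \partial_v\varphi(\hat x)=1,\qquad \tilde v(\hat x)=v.$$

*Consequently $r=|\varphi|$ and $\mu=\gamma/\varphi$, where $\gamma=\tilde v^T\nabla f$ is positive and $C^1$.*

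*Proof.* The function $a$ is $C^2$ and $a'(\hat x)v=v$. If $m=n$, let $\tilde v$ be the unit vector near $v$ that spans $\ker A_N^T$, and put $\varphi=\tilde v^Ta$. If $m<n$, write $a(\hat x+\xi v)=\xi b(\xi)$. Then $b$ is $C^1$ and $b(0)=v$, so we may take $\tilde v=b/\|b\|$ and $\varphi=\xi\|b\|$. □

## 4. Trial steps

Fix a closed ball $\mathcal B$ around $\hat u$ on which the preceding formulas hold and

$$H<0,\qquad \nabla f\ne0,\qquad s\ge\hat s/2,\qquad 0.9\le\chi/\chi(\hat u)\le1.1.$$

We also require $\omega^TC>0$ on $\mathcal B$ in Case I, and $\gamma>0$ for $x\in S$ in Case II. Define

$$\mathcal T_\delta=\{u:\ x\in S,\ \|u-\hat u\|\le\delta,\ r>0,\ \mu\ge1/\delta\}.$$

Throughout this section $u\in\mathcal T_\delta$ and $0<\Delta\le\Delta_{max}$.

The positive constants $c$, $K$ and those in $O(\cdot)$ may change between occurrences. They depend only on the data, $\hat u,\tau,\sigma,\beta,a_1$, and in Case I on $\Delta_{max}$. In Case II we first take $\varepsilon$ small in terms of these constants. In both cases $\delta$ is chosen last. The symbol $o(1)$ refers to $\delta\to0$ and is uniform in $u$, $\Delta$ and $z$. Note that

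$$r\le\|\nabla f\|/\mu=o(1). \tag{4.1}$$

### 4.1. Direction and length

For $z$ satisfying (2.2), put $t=w^Tz_s/r$. Also put $\tilde g=\nabla f+Gp$ and $\tilde\mu=e^T\tilde g/r$.

**Lemma 4.1.** *With constants independent of $\beta$,*

$$\alpha=O(r\Delta),\qquad p=-\tau\Delta(e+O(r)), \tag{4.2}$$

$$Xz=-te+O(\|z\|),\qquad d=(-te,0)+O(\Delta),\qquad r|t|\le K\|\bar D^{-1}z\|\le K\Delta, \tag{4.3}$$

$$\tilde\mu\ge\mu/2,\qquad \bar g=X^T\tilde g=-\tilde\mu\,[(w,0)+o(1)]. \tag{4.4}$$

*The remainder in $Xz$ is orthogonal to $e$. In Case II, moreover, $\|\tilde g\|\le K$ and $c\le r\tilde\mu\le K$.*

*Proof.* By (3.1), $A^{+T}C=(\chi/r)e+O(1)$, which gives (4.2). Also,

$$Xz=-te-A_N^{+T}N^Tz_s+Z\hat z.$$

The last two terms are orthogonal to $e$. Since $\bar D$ and $\bar D^{-1}$ are bounded, (4.3) follows. The same formula gives $\bar g=-\tilde\mu(w,0)+O(\|\tilde g\|)$.

In Case I, (4.2) yields

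$$\tilde\mu\ge\mu+\theta\mu\tau\Delta/(2r),\qquad \|\tilde g\|\le K(1+\theta\mu\Delta)=o(1)\tilde\mu.$$

In Case II, $\mu>0$ implies $e=\tilde v$. Thus $e^T\nabla f=\gamma\ge c$, while $\|Gp\|\le\varepsilon$. This proves the remaining assertions. □

We call a trial step *short* if $0<t\le3r/2$, and *long* if $t>3r/2$ or $t<-r$.

**Lemma 4.2.** *Every admissible step is short or long. The bound*

$$\Delta\le Kr|t| \tag{4.5}$$

*holds for all admissible steps in Case I, and for the short ones in Case II. In Case II every admissible step also satisfies*

$$0<t\le K\varepsilon,\qquad \Delta\le K\varepsilon t,\qquad \|d\|\le K\varepsilon. \tag{4.6}$$

*Proof.* Let $z^\zeta=-\zeta\bar D^2\bar g/\|\bar D\bar g\|$ with $0<\zeta\le\min\{\Delta,c_0\}$. For a small constant $c_0$, this vector satisfies (2.2). By (4.4),

$$-\bar g^Tz^\zeta\ge c\tilde\mu\zeta,\qquad w^Tz_s^\zeta\ge c\zeta.$$

The term of $\Psi(z^\zeta)$ containing $E$ is $O(\mu\zeta^2)$. Reducing $c_0$ if necessary, we obtain

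$$\Psi^C\ge c\tilde\mu\zeta-\tfrac12(Wz^\zeta)^TB\,Wz^\zeta,\qquad c\zeta/r\le\|Xz^\zeta\|\le\|Wz^\zeta\|\le K\zeta/r. \tag{4.7}$$

*Case I.* Take $\zeta=\min\{\Delta,c_0\}\ge c\Delta$. Since $-2\theta\mu I\preceq G\preceq-\theta\mu I/2$, (4.7) gives

$$\Psi^C\ge c(\tilde\mu\Delta+\theta\mu\Delta^2/r^2).$$

On the other hand, Lemma 4.1 gives

$$\Psi(z)\le\tilde\mu(rt+o(1)\Delta)+\theta\mu(t^2+K\Delta^2).$$

We use $\Psi(z)\ge\beta\Psi^C$ and absorb the two remainders, obtaining

$$\tilde\mu rt+\theta\mu t^2\ge c(\tilde\mu\Delta+\theta\mu\Delta^2/r^2).$$

Hence either $rt\ge c\Delta$, or $\theta=1$ and $r^2t^2\ge c\Delta^2$. This proves (4.5). If $t<0$, the left side can be positive only if $\theta=1$ and $\mu|t|>\tilde\mu r$. Since $\tilde\mu\ge\mu$ in Case I, it follows that $t<-r$.

*Case II.* Put $\ell=\min\{\Delta/r,1/\nu\}$. For $r\le\varepsilon$ we have $\Delta\le\varepsilon\ell$. Taking $\zeta$ to be a small constant multiple of $r\ell$ in (4.7) gives $\Psi^C\ge c\ell$. Moreover,

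$$\Psi(z)\le-\tilde g^TXz-\tfrac\nu2\|Wz\|^2,\qquad -\tilde g^TXz=r\tilde\mu t+O(\Delta). \tag{4.8}$$

For small $\varepsilon$, admissibility therefore gives $t\ge c\ell$. Since $\Psi(z)\ge0$, (4.8) also gives $\|Wz\|\le K/\nu$. This proves (4.6). For a short step, $\ell\le Kr<1/\nu$, so $\ell=\Delta/r$ and (4.5) follows. □

### 4.2. Effect on the merit function

In the next three lemmas the step is admissible and $x+d_x\in S$. The latter condition is a restriction only in Case II with $m<n$.

**Lemma 4.3.** *If $|t|\ge r/2$, then $\|C_+\|^2-\|C\|^2\ge c(t^2+t^4)$.*

*Proof.* In Case I,

$$C_+=(1-\alpha)C+\tfrac12\|d_x\|^2\omega. \tag{4.9}$$

By (4.2), (4.3) and (4.5), $\|d_x\|=|t|(1+O(r))$ and $\alpha=O(r^2|t|)=o(1)t^2$. Also $\alpha=o(1)$. Squaring (4.9) and using $\omega^TC\ge c$ proves the claim.

In Case II, take $\delta\le\varepsilon$. Then (4.6) gives $d_x=-t(v+O(\varepsilon))$. By Taylor's formula,

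$$C_+=(1-\alpha)C+\tfrac12t^2(q+O(\varepsilon)),\qquad q_i=v^T\nabla^2h_i(\hat x)v.$$

Here $C(\hat u)^Tq=\hat c\,v^TMv=\hat c>0$ and $\alpha\le Kr\Delta\le K\varepsilon t^2$. Squaring gives the claim, since $t\le1$. □

**Lemma 4.4.** *A long step satisfies $r_+>0$ and $\Phi(u+d;\rho)>\Phi(u;\rho)$ for every $\rho\ge1$.*

*Proof.* In Case II, (4.6) keeps $u+d$ in $\mathcal B$, and

$$\varphi_+=r-t(1+O(\varepsilon))<0.$$

Hence $\mu_+<0$ and $L_+\ge-K$, whereas $L=-\mu\chi+O(1)$. So $L_+>L$, and Lemma 4.3 completes this case.

In Case I, $|r-t|\ge|t|/3$. By (3.2) and (4.5),

$$a_+=(r-t)(e+O(r)),\qquad \nabla f_+=\nabla f+O(|t|).$$

Put $\kappa=r/(r-t)$. Since $e^T\nabla f=\mu r=O(1)$ and $|t|>r$, we get

$$\mu_+=\kappa\mu+O(1),\qquad -2<\kappa<\tfrac12,\qquad |\kappa\mu|\le K/|t|.$$

Further, $w_+=w+O(\Delta)$ because $A_N^+e=0$. The bound on $\nabla^2f$ gives $\lambda_+^0=O(1+|t|)$ and $f_+=O(1+t^2)$. Now (3.2), (4.9) and $\Delta\le K|t|$ yield

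$$\begin{aligned}L_+&=f_++(1-\alpha)(\lambda_+^0)^TC-\mu_+\big(\chi+O(\Delta)+\tfrac12\|d_x\|^2\big)\\&=-\kappa\mu\chi+O(1+t^2).\end{aligned}$$

By Lemma 4.3,

$$\Phi(u+d;\rho)-\Phi(u;\rho)\ge\tfrac12\mu\chi-K(1+t^2)+ct^4.$$

The sum of the last two terms is bounded below in $t$, and $\mu\ge1/\delta$. The right side is therefore positive. □

**Lemma 4.5.** *A short step satisfies $\|d\|\le2t$ and $r_+\le r-t/4$. If $t\le r/2$, then also*

$$r_+>0,\qquad 0<\mu_+\le3\mu,\qquad L-L_+\ge c\mu t/r.$$

*Proof.* By (4.5), $d=(-te,0)+O(rt)$. In Case I, $a_+=(r-t)e+O(rt)$. In Case II, $\varphi_+=r-t+o(1)t$. Thus $r_+=|r-t|+o(1)t$ in both cases. Since $|r-t|\le r-t/3$ for $0<t\le3r/2$, the first assertions follow.

Let $t\le r/2$. In the two cases, respectively,

$$\mu_+=\frac{(r-t)\mu r+O(rt)}{(r-t)^2(1+O(t))},\qquad \mu_+=\frac{\gamma+O(t)}{r-t+o(1)t}.$$

Both expressions equal $\mu\,[\,r/(r-t)+o(1)t/r\,]$. Therefore $\mu(1+t/(2r))\le\mu_+\le3\mu$. Since $L^0$ and $\chi$ are Lipschitz on $\mathcal B$,

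$$L-L_+\ge(\mu_+-\mu)\chi-K\mu t\ge c\mu t/r.\qquad\square$$

### 4.3. Steps along a line

**Lemma 4.6.** *In Case II with $m<n$, there is $\beta_0>0$, independent of $\nu$ and $\Delta_{max}$, such that for $\beta\le\beta_0$ an admissible step with $x+d_x\in S$ always exists.*

*Proof.* The constants in this proof do not depend on $\beta$. Let $\ell=\min\{\Delta/r,1/\nu\}$ and $\bar t=c_1\ell$, where $c_1$ is a small constant. Take $r\le\varepsilon\le c_1^2$, so that $\Delta\le c_1\bar t$. Define

$$z_s=\bar tA^Tv-\alpha C,\qquad \hat z=-\bar tZ^Tv.$$

Then $Xz=-\bar tv-p$, so $d_x=-\bar tv$.

On $S$ we have $\|x-\hat x\|=O(r)$ and $e=v+O(r)$. Since $A(\hat x)^Tv=0$ and $Z^Te=0$, both $A^Tv$ and $Z^Tv$ are $O(r)$. Hence $\|z\|\le Kr\bar t$. This is at most $Kc_1\Delta$ and is also $o(1)$, so (2.2) holds for small $c_1$.

Using $\tilde g^Tv\ge c$ and $\nu\bar t\le c_1$, we obtain

$$\Psi(z)\ge\tilde g^T(\bar tv+p)-K\nu\bar t^{\,2}-K\mu r^2\bar t^{\,2}\ge(c-Kc_1)\bar t.$$

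Fix $c_1$ so that the last coefficient is positive. By (4.3) and (4.8), every vector satisfying (2.2) has model decrease at most $K\ell$. Thus $\Psi(z)\ge\beta_0\Psi^C$ for some constant $\beta_0>0$. □

## 5. Failure of global convergence

### 5.1. A trapping region

Define the set of starting points

$$U_\delta=\{u:\ x\in S,\ \|u-\hat u\|<\delta/2,\ r>0,\ \mu>\delta^{-2}\}.$$

**Proposition 5.1.** *Assume Case I or Case II, with $\delta$ sufficiently small. Let $u_0\in U_\delta$, and let all trial steps be admissible with $x+d_x\in S$.*

*(i) Let the radii in $(0,\Delta_{max}]$ be arbitrary, and suppose each accepted step decreases $\Phi(\cdot;\rho)$ for some $\rho\ge1$, which may depend on the step. Then all iterates lie in $\mathcal T_\delta$.*

*(ii) In Algorithm 2.1 every inner loop is finite, and $u_k$ converges R-linearly to a point $u_\infty$ with*

$$H(x_\infty)<0,\qquad \nabla f(x_\infty)\ne0,\qquad C(u_\infty)\ne0,\qquad \operatorname{rank}A(x_\infty)=m-1. \tag{5.1}$$

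*In Case II with $m=n$, every accepted step has $\rho_k=\rho_{-1}$.*

*Proof.* (i) Suppose $u_0,\dots,u_k\in\mathcal T_\delta$. By Lemmas 4.2 and 4.4, the steps accepted at these points are short. Lemma 4.5 and (4.1) give

$$\sum_{j\le k}\|d_j\|\le2\sum_{j\le k}t_j\le8r_0\le K\delta^2<\delta/2. \tag{5.2}$$

Each of these steps decreases $L$. For $t\le r/2$ this is Lemma 4.5. For $t>r/2$ it holds because $\Phi$ decreases while $\|C\|$ increases. By (3.1), $\mu_{k+1}\chi_{k+1}\ge\mu_j\chi_j-K$ for all $j\le k$. Hence

$$\mu_{k+1}\ge\mu_j/2\qquad(j\le k). \tag{5.3}$$

Taking $j=0$ and using (5.2), we get $u_{k+1}\in\mathcal T_\delta$.

(ii) On $\mathcal T_\delta$ we have $V>0$ and hence $pred>0$, so part (i) applies. For a short step with $r_+>0$,

$$\begin{aligned}\pi-(L-L_+)&=(f_+-f-\nabla f^Td_x)-\tfrac12d^TBd+\lambda_+^T[C_+-(1-\alpha)C]\\&=O((\mu+|\mu_+|)t^2),\end{aligned} \tag{5.4}$$

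because $\|B\|\le2\mu$ for small $\delta$.

We first bound the penalty parameter. If $0<t\le r/2$, then Lemma 4.5 and (5.4) give $\pi\ge c\mu t/r>0$, and Step 2 leaves $\rho$ unchanged. An accepted step that changes $\rho$ therefore has $t>r/2$ and $\pi<0$. For such a step, Lemma 4.3 and (5.4) give

$$c\rho t^2\le\rho(\|C_+\|^2-\|C\|^2)<L-L_+\le K(\mu+\mu_+)t^2.$$

Together with (5.3) and $\rho_{-1}\le1/\delta$, this shows that $\rho_{k-1}\le K\mu_k$ for every $k$.

Consequently, a trial step with $0<t\le r/2$ satisfies

$$|ared-pred|\le K(\mu+\rho)t^2\le K\mu t^2\le Kr^2\,pred,$$

and it is accepted. Each rejection multiplies the radius by at most $a_1$, and $|t|\le K\Delta/r$. Thus the inner loop is finite.

A rejected step has $|t|>r/2$. By (4.3), the radius following it is at least $cr^2$. The first radius of each iteration satisfies the same bound, since $r=o(1)$. By (4.5), the accepted step has $t\ge cr$. Hence $r_{k+1}\le(1-c)r_k$.

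Summing as in (5.2) gives convergence, with $\|u_k-u_\infty\|\le8r_k$. Since $u_\infty\in\mathcal B$ and $r(x_\infty)=0$, (5.1) holds.

Finally, consider Case II with $m=n$, and an accepted step with $t>r/2$. It has $\mu_+>0$ and $r_+\le7r/8$, so $\mu_+\ge(8/7-o(1))\mu$. Therefore $L-L_+\ge c\mu_+$. By (5.4), $\pi>0$, and $\rho$ is unchanged. □

If $S=R^n$, the set $U_\delta$ is open. For a direction $\xi$ with $\nabla f(\hat x)^T\hat PM\xi\ne0$,

$$\mu(\hat x+h\xi)\sim\frac{\nabla f(\hat x)^T\hat PM\xi}{h\|\hat PM\xi\|^2}\qquad(h\downarrow0).$$

The numerator is a nonzero linear form in $\xi$. By dominated convergence, $U_\delta$ has Lebesgue density $1/2$ at $\hat u$. That is, it occupies asymptotically half of a small ball around $\hat u$.

### 5.2. Main results

We say that a run *converges falsely* if all $x_k$ are strictly feasible and $u_k$ converges R-linearly to a point satisfying (5.1). The limit $x_\infty$ is then not a KKT point of (1.1), and $\|C(u_k)\|$ has a positive limit. The point $u_\infty$ is not stationary for the infeasibility either: in our runs $s_\infty>0$, while $\nabla_s\|C\|^2=2C\ne0$.

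**Theorem 5.1.** *Let $h_i=\frac{\omega_i}2(\|x-b_i\|^2-R_i^2)$, with $\omega_i>0$ and $m\le n$ affinely independent centres. Suppose $\{H<0\}$ is nonempty, and let $\hat x$ be its analytic centre. Let $f$ have a bounded Hessian and satisfy $\nabla f(\hat x)\notin\operatorname{span}\{b_i-b_j\}$. Use exact or zero model Hessians.*

*Then for all parameter values and every $\hat s>-H(\hat x)$, there is an open set with density $1/2$ at $(\hat x,\hat s)$ from which every run of Algorithm 2.1 converges falsely.*

*Proof.* The analytic centre satisfies $\sum_i\omega_i(\hat x-b_i)/(-h_i(\hat x))=0$. Hence it lies in the convex hull of the $b_i$, and Proposition 5.1 applies in Case I. □

**Remark 5.1.** For one ball, the condition on the gradient is just $\nabla f(b_1)\ne0$, and $x_k\to b_1$. The constraint gradient is nonzero wherever the constraint is active, and $f$ may be linear or a strongly convex quadratic. Thus independence of the active gradients does not give convergence from almost every starting point, in any dimension. By Proposition 5.1(i), changing the penalty update does not help.

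**Theorem 5.2.** *Let $m=n$, let $f,H$ be $C^3$, and let $\hat x$ be a simple singular point. Given $\tau,\sigma,\beta,a_1$, there is $\varepsilon>0$ with the following property. If $B=\nu I$, $\nu\ge1/\varepsilon$ and $\Delta_{max}\le\varepsilon/\nu$, then every run of Algorithm 2.1 from some nonempty open set converges falsely, with $\rho_k=\rho_{-1}$ at all accepted steps.*

*Proof.* Apply Proposition 5.1 in Case II with $S=R^n$. □

**Theorem 5.3.** *Let $m\le n$, let $f,H$ be $C^3$, and let $\Omega$ be an open ball around a simple singular point. For suitable parameters and $B=\nu I$, some run of Algorithm 2.1 converges falsely and has all its trial points $x+d_x$ in $\Omega$.*

*Proof.* Use Case II. The set $U_\delta$ contains $(\hat x+\xi v,\hat s)$ for small $\xi>0$. If $m<n$, take $\beta\le\beta_0$ and use the steps of Lemma 4.6. Proposition 5.1 gives false convergence. By (4.6), all trial points lie in $\Omega$ when $\varepsilon$ and $\delta$ are small. □

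In this run the model Hessians, slacks and trial points are bounded. Hence all of the assumptions AS.1–AS.5 of [12] hold except the rank assumption.

**Corollary 5.1.** *There is a residual set of data $(f,H)\in C^\infty(R^n,R^{1+m})$, in the Whitney topology, with the following property. If $\operatorname{rank}A<m$ at some strictly feasible point, then Algorithm 2.1 has a falsely convergent run as in Theorem 5.3. In particular, for these data such a run exists whenever $\{H<0\}$ is nonempty and bounded.*

*Proof.* In the space of 2-jets, the set $\Sigma_j$ where $\operatorname{rank}A=m-j$ is a submanifold of codimension $j(n-m+j)$. The subset of $\Sigma_1$ where $\hat PM\hat P\nabla f=0$ is semialgebraic. It has empty relative interior, because $\hat P\ne0$ and $M$ and $\nabla f$ vary freely. It is therefore a finite union of submanifolds of codimension greater than $n-m+1$.

By Thom's theorem [9, Chapter II], the data whose 2-jet is transversal to finitely many given submanifolds form a residual set. Apply it to all the submanifolds above. For such data, the points of rank $m-1$ form a manifold of dimension $m-1$, and those with $\hat PM\hat P\nabla f\ne0$ are dense in it.

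At a point of rank $m-j$ with $j\ge2$, transversality says that the Schur complement of a nonsingular block of $A$ of order $m-j$ is a submersion into $R^{(n-m+j)\times j}$. It therefore takes values of rank $j-1$ arbitrarily nearby, and there $A$ has rank $m-1$.

Hence every strictly feasible singular point is a limit of simple singular points, and Theorem 5.3 applies. For the last assertion, take a maximizer of $\sum\log(-h_i)$. □

**Remark 5.2.** For $m<n$ and constraints other than balls, we obtain a failing run but not an open set of failing starting points. Whether such an open set exists for generic data is left open.

## 6. An explicit example

Consider $\min x$ subject to $x^2-1\le0$, whose solution is $x^*=-1$. Use the exact Hessian and solve the tangential subproblem exactly. Here

$$\lambda=-\frac1{2x},\qquad G=-\frac1x,\qquad L=\frac x2-\frac{s-1}{2x}.$$

For $x>0$ and $C\ge0$ we have $-\tau\Delta\le p\le0$, $\bar g<0$, $\bar D=1$ and $E=0$. The subproblem gives $z=\Delta$, so

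$$x_+=x+p-\frac\Delta{2x},\qquad s_+=s+\Delta.$$

**Proposition 6.1.** *For all parameter values, if an iterate satisfies $0<x\le1/2$, $s>1$ and $L\le-3/16$, then $x_k\to0$. In particular, this holds whenever $0<x_0\le1/2$ and $s_0\ge3/2$.*

*Proof.* A step with $x_+<0$ requires $\Delta\ge x^2$. It therefore has $C_+\ge C+x_+^2$ and $L_+>x_+/2$. For every $\rho\ge1$,

$$\Phi_+-\Phi>x_+/2+x_+^4-L\ge-3/16-L\ge0,$$

so the step is rejected. Accepted steps thus have $0<x_+<x$. They increase $s$ and decrease $L$, which preserves the hypotheses.

The accepted radii are summable, because $\Delta\le2x(x-x_+)$. Suppose $\lim x_k>0$. Then, uniformly in $k$ and for small $\Delta$,

$$pred\ge\rho V/2\ge c\rho\Delta,\qquad |ared-pred|\le K\rho\Delta^2.$$

All sufficiently small radii are therefore accepted. Each iteration after the first starts with $\Delta\ge\Delta_{min}$, and each rejection multiplies $\Delta$ by exactly $a_1$. So the accepted radii are bounded away from zero, a contradiction. □

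The failure can also occur when the initial slack is exact. Take $(x_0,s_0)=(3/4,7/16)$, so that $C_0=0$, and let $\Delta_0=1$. Use the parameters of [12, Section 8]:

$$\tau=0.8,\quad a_1=0.5,\quad \eta=0.01,\quad \Delta_{min}=0.01,\quad \Delta_{max}=10,\quad \bar\rho=0.01,\quad \rho_{-1}=3.$$

The first trial step has $ared=74/27$ and $pred=26/27$. It is accepted and leads to $(1/12,23/16)$, where Proposition 6.1 applies. Table 6.1 lists the first iterates, rounded, when Step 4 takes the smallest permitted radius.

**Table 6.1**

| $k$ | $x_k$ | $s_k$ | $C(u_k)$ | $L(u_k)$ |
|---|---|---|---|---|
| 0 | 0.75000 | 0.43750 | 0 | 0.75 |
| 1 | 0.08333 | 1.43750 | 0.4444 | −2.58 |
| 2 | 0.03021 | 1.44531 | 0.4462 | −7.36 |
| 3 | 0.00852 | 1.44656 | 0.4466 | −26.21 |
| 4 | 0.00387 | 1.44664 | 0.4467 | −57.69 |

## References

[1] R.H. Byrd, J.C. Gilbert and J. Nocedal, A trust region method based on interior point techniques for nonlinear programming, *Math. Prog.*, **89** (2000), 149–185.

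[2] R.H. Byrd, M. Marazzi and J. Nocedal, On the convergence of Newton iterations to non-stationary points, *Math. Prog.*, **99** (2004), 127–148.

[3] T.F. Coleman and Y. Li, An interior trust region approach for nonlinear minimization subject to bounds, *SIAM J. Optim.*, **6** (1996), 418–445.

[4] J.E. Dennis, M. El-Alem and M.C. Maciel, A global convergence theory for general trust-region-based algorithms for equality constrained optimization, *SIAM J. Optim.*, **7** (1997), 177–207.

[5] J.E. Dennis, M. Heinkenschloss and L.N. Vicente, Trust-region interior-point SQP algorithms for a class of nonlinear programming problems, *SIAM J. Control Optim.*, **36** (1998), 1750–1794.

[6] R. Estrin, M.P. Friedlander, D. Orban and M.A. Saunders, Implementing a smooth exact penalty function for equality-constrained nonlinear optimization, *SIAM J. Sci. Comput.*, **42** (2020), A1809–A1835.

[7] R. Fletcher, A class of methods for nonlinear programming with termination and convergence properties, in *Integer and Nonlinear Programming* (J. Abadie, ed.), North-Holland, Amsterdam, 1970.

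[8] T. Glad and E. Polak, A multiplier method with automatic limitation of penalty growth, *Math. Prog.*, **17** (1979), 140–155.

[9] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, New York, 1973.

[10] M.J.D. Powell, A hybrid method for nonlinear equations, in *Numerical Methods for Nonlinear Algebraic Equations* (P. Rabinowitz, ed.), Gordon and Breach, London, 1970.

[11] G. Sporre and A. Forsgren, Relations between divergence of multipliers and convergence to infeasible points in primal-dual interior methods for nonconvex nonlinear programming, Report TRITA-MAT-2002-OS7, Royal Institute of Technology, Stockholm, 2002.

[12] X. Tong and S. Zhou, A trust-region algorithm for nonlinear inequality constrained optimization, *J. Comput. Math.*, **21** (2003), 207–220.

[13] A. Wächter and L.T. Biegler, Failure of global convergence for a class of interior point methods for nonlinear programming, *Math. Prog.*, **88** (2000), 565–574.
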